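\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{On the Largest Deletion Ball When the Number of Runs Does Not Divide the Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_q(n,r,t)$ be the largest number of subsequences that $t$ deletions can produce from a $q$-ary string of length $n$ with $r$ runs. Extremal strings are known when $r\mid n$. We study the case $r\nmid n$ and solve it completely for binary strings: one explicit string attains $M_2(n,r,t)$ for all $t$ at once. For $q\ge3$, the same construction is optimal for all $t$ if $r\le 2q$ or $n\equiv-4,\dots,1\pmod r$. In contrast, for every $q\ge3$ there are $n,r$ for which no string is optimal for all $t$, and for $q\ge4$ neither the threshold $2q$ nor the list of residues can be enlarged. For $t\le c_qr$, with a small constant $c_q>0$, we determine $M_3(n,r,t)$ for all $n$ as the largest of at most $r$ explicit ball sizes, and we determine $M_q(n,r,t)$ when $n\bmod r\le (r-q)/(q-1)$. Finally, for fixed $q$ and $\varepsilon>0$ and arbitrary $n,r,t$, we compute $M_q(n,r,t)$ within a factor $1+\varepsilon$ in time polynomial in $n$.
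\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{rite} $\Sigma_q=\{0,\dots,q-1\}$, where $q\ge2$. For $X\in\Sigma_q^n$ and $0\le t\le n$, the \emph{deletion ball} $D_t(X)$ consists of the distinct subsequences of $X$ of length $n-t$. Its size enters bounds for deletion-correcting codes and for sequence reconstruction. It is closely tied to the number $r$ of \emph{runs} of $X$, that is, of maximal blocks of equal symbols. Levenshtein \cite{L0} proved that
\begin{equation}\label{eq:lev}
\binom{r-t+1}{t}\le |D_t(X)|\le\binom{r+t-1}{t}.
\end{equation}
The maximum of $|D_t(X)|$ over all of $\Sigma_q^n$ was found by Calabi and Hartnett \cite{Calabi} and by Hirschberg and Regnier \cite{Hirschberg}. Our subject is the finer quantity
\[
M_q(n,r,t)=\max\{|D_t(X)| : X\in\Sigma_q^n\text{ has } r\text{ runs}\}.
\]
Call an $r$-run string in $\Sigma_q^n$ \emph{uniformly extremal} if it attains this maximum for every $t$.

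Let $S(x_1,\dots,x_r)=0^{x_1}1^{x_2}2^{x_3}\cdots$, with symbols read modulo $q$, and let $j\times y$ stand for $j$ consecutive copies of $y$. Liron and Langberg \cite{Liron} for $q=2$, and Li, Wang and Fu \cite[Theorem 17 and Corollary 18]{LWF} for every $q$, showed that
\begin{equation}\label{eq:old}
M_q(n,r,t)\le |D_t(S(r\times\lceil n/r\rceil))|.
\end{equation}
Thus the balanced string is uniformly extremal when $r\mid n$. When $r\nmid n$, the string in \eqref{eq:old} is too long, by up to $r-1$ symbols. Finding the extremal strings in this case is left open in \cite{LWF}, and to our knowledge it was open even for $q=2$.

The other closely related work concerns continued fractions. The \emph{total} number of subsequences of a binary string can be expressed by a continuant of its run lengths (see \cite{Zak}). Extremal continuants were found by Motzkin and Straus \cite{MS}, Ramharter \cite{Ram} and Kan \cite[Theorem 3.5]{Kan}, by reversing blocks of partial quotients. These results maximize $\sum_t|D_t(X)|$ for $q=2$, but do not compare individual terms. Our binary argument is a coefficientwise refinement of their method.

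\subsection{Our main contributions}
Write $n=rk+s$ with $0\le s<r$, and define
\begin{equation}\label{eq:star}
\bx^*=\big(a\times k,\ s\times(k+1),\ (r-s-a)\times k\big),\qquad a=\min\Big\{q-1,\Big\lfloor\frac{r-s}{2}\Big\rfloor\Big\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that $S(\bx^*)$ is uniformly extremal for all $n$ and $r$ when $q=2$. It is then the only such string up to reversal and complementation. For $q\ge3$ it is uniformly extremal if $r\le2q$ or $n\equiv-4,\dots,1\pmod r$. The case $s=0$ is the theorem of \cite{Liron,LWF}.

Some restriction is necessary for each $q\ge3$, because a uniformly extremal string need not exist (Theorem \ref{thm:none}). For $q\ge4$, both of our conditions are best possible in the sense of Corollary \ref{cor:sharp}.

We therefore also treat a prescribed $t$. For $q\ge3$ and $t\le100^{-q-5}r$, Theorem \ref{thm:small} gives an extremal string whenever $1\le s\le(r-q)/(q-1)$. In the same range of $t$, it reduces every remaining ternary case to at most $r$ explicit strings. For arbitrary $n,r,t$ and fixed $q$ and $\varepsilon$, Theorem \ref{thm:ptas} gives an upper bound that is tight within a factor $1+\varepsilon$ and computable in polynomial time.

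\subsection{Organization of this Paper}
Section \ref{sec2} sets up generating functions, and Section \ref{sec3} describes the effect of moving a symbol between runs. Section \ref{sec4} proves the main theorem. Section \ref{sec5} studies how the extremal string depends on $t$, and Section \ref{sec6} gives the bound for arbitrary parameters. Section \ref{sec7} states what remains open.

\section{Definitions and Preliminaries}\label{sec2}
Throughout, $1\le r\le n$, $n=rk+s$ with $0\le s<r$, and
\[
K=k+1,\qquad h=q-1,\qquad m=r-s.
\]
Runs of length $k$ are \emph{short} and runs of length $K$ are \emph{long}. Bold letters denote possibly empty vectors of nonnegative integers, and a superscript $R$ denotes reversal. A vector is \emph{admissible} if all its entries, except possibly the first and the last, are positive.

For a string $U$, put
\[
G(U)=\sum_t|D_t(U)|\,u^{|U|-t},\qquad G(\bx)=G(S(\bx)).
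\]
Reversing a string or renaming its symbols preserves $G$, so $G(\bx^R)=G(\bx)$. We write $[x]=1+u+\dots+u^{x-1}$. The relation $F\succeq F'$ means that $F-F'$ has nonnegative coefficients, and $F\succ F'$ means that also $F\ne F'$.

For $c\in\Sigma_q$, let $E_c(U)=\sum_W u^{|W|}$, where $W$ ranges over the subsequences of $U$ for which $Wc$ is not a subsequence of $U$. Let $U_c$ be the prefix of $U$ preceding its last $c$, with $G(U_c)=0$ if $c$ does not occur. Then
\begin{equation}\label{eq:last}
E_c(U)=G(U)-G(U_c),\qquad G(U)=1+u\sum_{c}G(U_c).
\end{equation}

\begin{lemma}\label{lm:ins}
For all strings $U,V$ and symbols $c$, we have $G(UcV)-G(UV)=uE_c(U)E_c(V^R)$.
\end{lemma}
\begin{proof}
A subsequence of $UcV$ that is not one of $UV$ has the form $W_1cW_2$, where $W_1$ but not $W_1c$ embeds in $U$, and $W_2$ but not $cW_2$ embeds in $V$. This factorization is unique, since $W_1$ is the longest prefix that embeds in $U$. Conversely, such a word does not embed in $UV$, since its displayed $c$ can be placed neither in $U$ nor in $V$.
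\end{proof}

Define $q\times q$ matrices $A$ and $T_x$ by their action on a column vector $e$:
\[
Ae=(ue_1,\ e_2+ue_1,\dots,e_q+ue_1),\qquad
T_xe=(e_2+u[x]e_1,\dots,e_q+u[x]e_1,\ u^xe_1).
\]
Then $T_0$ is a cyclic shift and $T_x=T_0A^x$. For $\bx=(x_1,\dots,x_j)$, put $T_\bx=T_{x_j}\cdots T_{x_1}$ and $e(\bx)=T_\bx\one$, where $\one$ is the all-ones vector.

\begin{lemma}\label{lm:mat}
The following identities hold:
\begin{align}
1+(qu-1)G(\bx)&=u\,\one^{\top}T_\bx\one,\label{eq:lin}\\
G(\ba,y+1,\bb)-G(\ba,y,\bb)&=u^{y+1}e_1(\ba)\,e_1(\bb^R),\label{eq:gain}\\
T_x^q&=u[x]\,(T_x^{q-1}+\dots+T_x)+u^xI.\label{eq:CH}
\end{align}
If all entries of $\bx$ except possibly the first are positive, then $e_1(\bx)\succeq\dots\succeq e_q(\bx)\succ0$. If $q=2$ and $\bx$ is nonempty with positive entries, then $e_1(\bx)\succ e_2(\bx)$.
\end{lemma}
\begin{proof}
Lemma \ref{lm:ins} gives $G(Uc)=G(U)+uE_c(U)$. By \eqref{eq:last}, $E_c(Uc)=uE_c(U)$ and $E_d(Uc)=E_d(U)+uE_c(U)$ for $d\neq c$. Hence $e(\bx)$ lists the polynomials $E_c(S(\bx))$ in cyclic order, starting with the symbol that the next run would use. Now \eqref{eq:lin} follows from \eqref{eq:last}, and \eqref{eq:gain} follows from Lemma \ref{lm:ins}. Identity \eqref{eq:CH} is the Cayley--Hamilton theorem for the companion matrix $T_x$. The inequalities follow by induction from $T_0\one=\one$ and from $u[x]\succeq u^x$ for $x\ge1$.
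\end{proof}

As in \cite{Liron}, a \emph{deletion pattern} for $S(\bx)$ is a vector $(y_1,\dots,y_r)$ with $0\le y_i\le x_i$, recording how many symbols each run loses. Its size is $\sum_i y_i$. For $1\le j\le r-q$, \emph{window} $j$ consists of the runs $j+1,\dots,j+h$. Let $\mathcal R_j$ be the set of patterns that erase all of window $j$ and satisfy $y_j>0$ and $y_{j+q}<x_{j+q}$.

\begin{lemma}\label{lm:pat}
If $\bx$ has positive entries, then $|D_t(S(\bx))|$ is the number of patterns of size $t$ outside $\bigcup_j\mathcal R_j$. Moreover, $\mathcal R_i\cap\mathcal R_j=\emptyset$ for $i<j<i+q$.
\end{lemma}
\begin{proof}
Each subsequence has a unique leftmost embedding, and this embedding keeps an initial part of each run. An embedding is leftmost exactly when no kept symbol has an equal symbol in the deleted stretch just before it. The nearest equal symbol before run $j+q$ is the last symbol of run $j$. So the condition fails at run $j+q$ exactly for the patterns in $\mathcal R_j$, and it cannot fail in the first $q$ runs. For the last claim, $\mathcal R_j$ erases run $i+q$, whereas $\mathcal R_i$ does not.
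\end{proof}

\begin{lemma}[Chase \cite{Chase}; see also \cite{Vatter}]\label{lm:chase}
For every string $U$ and $0<t<|U|$, we have $|D_t(U)|^2\ge|D_{t-1}(U)|\,|D_{t+1}(U)|$.
\end{lemma}

\section{Operations on strings}\label{sec3}
\subsection{Cyclic operation}
The next lemma is \cite[Lemma 10]{LWF}. We include a short proof.

\begin{lemma}[Cyclic Symbols Are Best]\label{lm:cyc}
If a $q$-ary string $U$ has run lengths $\bx$, then $G(U)\preceq G(\bx)$.
\end{lemma}
\begin{proof}
Let $U^{(i)}$ be the prefix preceding the last symbol of run $i$. The prefixes $U_c$ are the $U^{(i)}$ for at most $q$ distinct indices $i$, and $G(U^{(i)})$ increases coefficientwise with $i$. By \eqref{eq:last},
\[
G(U)\preceq1+u\sum_{i>r-q}G(U^{(i)}),
\]
with equality for $U=S(\bx)$. Induction on the length finishes the proof.
\end{proof}

\subsection{Transfer operation}
\begin{definition}[Transfer Operation]
Let $\bp=\bp^R$ and $y,d\ge0$. A \emph{transfer} replaces
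\[
\bx=(\ba,\ y+d+1,\ \bp,\ y,\ \bb)\quad\text{by}\quad \bx'=(\ba,\ y+d,\ \bp,\ y+1,\ \bb).
\]
\end{definition}
For $d\ge1$ this is the balancing operation of \cite{Liron,LWF}. For $d=0$ it exchanges two run lengths. Its effect then depends on $\ba$ and $\bb$, and this is the case we need to control.

\begin{lemma}[Effect of a Transfer]\label{lm:id}
Let $\alpha=A^de(\ba)$ and $\beta=e(\bb^R)$, and let $(\lambda_1,\dots,\lambda_q)$ be the first row of $T_\bp T_y$. Then
\[
G(\bx')-G(\bx)=u^{y+1}\sum_{c=2}^q\lambda_c\,(\alpha_c\beta_1-\alpha_1\beta_c).
\]
If $\bp$ is empty, the sum equals $\alpha_2\beta_1-\alpha_1\beta_2$.
\end{lemma}
\begin{proof}
Let $G_0=G(\ba,y+d,\bp,y,\bb)$. We have $\alpha_1=u^de_1(\ba)$ and $T_{y+d}=T_yA^d$. Hence \eqref{eq:gain} gives
\begin{align*}
G(\bx)-G_0&=u^{y+d+1}e_1(\ba)\,e_1(\bb^R,y,\bp)=u^{y+1}\alpha_1\sum_c\lambda_c\beta_c,\\
G(\bx')-G_0&=u^{y+1}e_1(\ba,y+d,\bp)\,e_1(\bb^R)=u^{y+1}\beta_1\sum_c\lambda_c\alpha_c.
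\end{align*}
Subtract. For the last claim, the first row of $T_y$ is $(u[y],1,0,\dots,0)$.
\end{proof}

We shall also use the following formula, which holds for $0\le j\le h$ by induction on $j$:
\begin{equation}\label{eq:init}
e_c(j\times k)=\begin{cases}[K]^j,&c\le q-j,\\ [K]^j-[k][K]^{j+c-q-1},&c>q-j.\end{cases}
\end{equation}

\begin{lemma}[Transfers That Increase the Number of Subsequences]\label{lm:tr}
Let $\bx$ be admissible. Then $G(\bx')\succeq G(\bx)$ in each of these cases:
\begin{enumerate}
\item $d\ge1$;
\item $d=0$ and $\ba$ is empty;
\item $d=0$, $\ba=(k)$, and $\bb$ begins with $K$;
\item $d=0$, $\ba=i\times k$ and $\bb=j\times k$, where $i\le j\le h$.
\end{enumerate}
If $q=2$ and $\bx$ has positive entries, then $G(\bx')\succ G(\bx)$ in case 1, and also in case 2 when $\bb$ is nonempty.
\end{lemma}
\begin{proof}
Since $\lambda_c\succeq0$, it suffices to show that
\[
\omega_c:=\alpha_c\beta_1-\alpha_1\beta_c=(\alpha_c-\alpha_1)\beta_1+\alpha_1(\beta_1-\beta_c)\succeq0\qquad(c\ge2).
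\]
Lemma \ref{lm:mat} gives $\beta_1\succeq\beta_c$. In case 1, $\alpha_c\succ\alpha_1$ by the definition of $A$. In case 2, $\alpha=\one$. This settles both cases. The strictness claims follow from Lemma \ref{lm:mat} and $\lambda_2=(T_\bp)_{11}\ne0$.

In case 3, $\alpha=([K],\dots,[K],u^k)$, so only $c=q$ needs checking. Write $\beta=T_K\beta'$. Then
\[
\omega_q=u^k(\beta_2'+u[K]\beta_1')-[K]u^K\beta_1'=u^k\beta_2'\succeq0.
\]
In case 4, \eqref{eq:init} gives $\omega_c=[k][K]^{i+j+c-q-1}$ for $q-j<c\le q-i$, and $\omega_c=0$ otherwise.
\end{proof}

\begin{corollary}\label{cor:red}
For every admissible vector $\bx$ with $r$ entries and sum $n$, there is $\bx'\in\{k,K\}^r$ with sum $n$ and $G(\bx')\succeq G(\bx)$ whose first entry is short, and whose last entry is also short if $m\ge2$.
\end{corollary}
\begin{proof}
The first step follows \cite{Liron}. If two entries differ by at least $2$, choose such a pair as close together as possible. Every entry between them is within $1$ of both, so these entries are all equal. Case 1 of Lemma \ref{lm:tr} applies, after a reversal if necessary. It preserves admissibility and lowers $\sum_i x_i^2$. Repeating it leads to a vector in $\{k,K\}^r$.

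If the first entry is long, exchange it with the first short entry by case 2. If $m\ge2$, do the same at the other end.
\end{proof}

\section{Nearly balanced strings}\label{sec4}
It remains to arrange $s$ long and $m$ short runs. Corollary \ref{cor:red} already gives $G(\bx)\preceq G(\bx^*)$ if $s=0$ or $m\le2$.

\subsection{Binary strings}
\begin{lemma}\label{lm:bin}
Let $q=2$, and let $\bx$ have $r$ positive entries with sum $n$. Then $G(\bx)\prec G(\bx^*)$ unless $\bx$ is $\bx^*$ or its reversal.
\end{lemma}
\begin{proof}
By Lemma \ref{lm:tr}, every step in Corollary \ref{cor:red} is either strict or a reversal. So we may assume that $\bx$ has the form obtained there, with $s\ge1$ and $m\ge3$.

By \eqref{eq:CH}, for $i\ge1$ we have $T_x^i=fT_x+f'I$ with polynomials $f\succ0$ and $f'\succeq0$. Thus for $i,j\ge1$ there is $f_{ij}\succ0$ with
\[
T_K^iT_k^j-T_k^jT_K^i=f_{ij}\,(T_KT_k-T_kT_K).
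\]
By \eqref{eq:lin}, swapping two blocks therefore has $f_{ij}$ times the effect of swapping two runs. With $\alpha=e(\ba)$ and $\beta=e(\bb^R)$, Lemma \ref{lm:id} gives
\begin{equation}\label{eq:block}
G(\ba,j\times k,i\times K,\bb)-G(\ba,i\times K,j\times k,\bb)=f_{ij}u^K(\alpha_2\beta_1-\alpha_1\beta_2).
\end{equation}

Suppose that the long entries of $\bx$ form at least two blocks. Then $\bx=(\ba,i\times K,j\times k,\bb)$, where $\ba$ ends with $k$ and $\bb$ begins with $K$. Writing $\alpha=T_k\alpha'$ and $\beta=T_K\beta'$, we find
\[
\alpha_2\beta_1-\alpha_1\beta_2=u^k\alpha_1'\beta_2'+u^K\beta_1'(\alpha_1'-\alpha_2')\succ0.
\]
The swap thus increases $G$ strictly. It also merges two long blocks and keeps both ends short.

We are left with $\bx=(i\times k,s\times K,j\times k)$, where $i,j\ge1$. If $i=1$ or $j=1$, this is $\bx^*$ or its reversal. Otherwise take $\ba=(k)$ and $\bb=j\times k$, and put $\beta'=e((j-1)\times k)$. Then \eqref{eq:block} and Lemma \ref{lm:mat} give
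\[
G(\bx)-G(\bx^*)=f_{s,i-1}\,u^{K+k}(\beta_2'-\beta_1')\prec0.\qedhere
\]
\end{proof}

\subsection{Strings with few runs}
\begin{lemma}\label{lm:few}
If $r\le2q$, then $G(\bx)\preceq G(\bx^*)$ for every admissible $\bx$ with $r$ entries and sum $n$.
\end{lemma}
\begin{proof}
We may assume that $\bx\in\{k,K\}^r$ and $s\ge1$. The sets $\mathcal R_j$ are pairwise disjoint, so Lemma \ref{lm:pat} gives
\[
G(\bx)=\prod_{i}[x_i+1]-u\sum_{j=1}^{r-q}R_j,\qquad
R_j=[x_j][x_{j+q}]\prod_{i<j\text{ or }i>j+q}[x_i+1].
\]
Suppose that $j<q$ and $(x_j,x_{j+1})=(K,k)$, and swap these entries. Only $R_j$ and $R_{j+1}$ can change. If $R_j$ is present, it decreases coefficientwise. If $R_{j+1}$ is present too, then the identity $[K]^2-[k][K+1]=u^k$ shows that $R_j+R_{j+1}$ decreases by
\[
u^k\big([x_{j+q}][x_{j+q+1}+1]-[x_{j+q+1}]\big)\prod_{i<j\text{ or }i>j+q+1}[x_i+1]\ \succeq0.
\]
So the swap does not decrease $G$. We can therefore sort the first $\lfloor r/2\rfloor$ entries increasingly and, by symmetry, the others decreasingly. The result is $(i\times k,s\times K,j\times k)$ with $i,j\le q$.

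If $j\ge i+2$, exchange the first long entry with the first short entry after the long block. This is case 4 of Lemma \ref{lm:tr}, with $\bb=(j-1)\times k$, and it replaces $(i,j)$ by $(i+1,j-1)$. The case $i\ge j+2$ is symmetric. We end with $|i-j|\le1$. This is $\bx^*$ or its reversal, because $\lfloor m/2\rfloor\le h$.
\end{proof}

\subsection{Residues close to zero}
The recurrence \eqref{eq:CH} has nonnegative coefficients. It therefore propagates a coefficientwise inequality from $q$ consecutive values of a block length to all larger values.

\begin{lemma}\label{lm:res}
Let $q\ge3$ and $r>2q$. If $s=1$ or $m\in\{3,4\}$, then $G(\bx)\preceq G(\bx^*)$ for every $\bx$ with $r$ positive entries and sum $n$.
\end{lemma}
\begin{proof}
We may assume that $\bx\in\{k,K\}^r$ has short ends.

\textbf{Case 1: $s=1$.} Put $f_j=e_1(j\times k)$. By \eqref{eq:gain},
\[
G(i\times k,K,j\times k)=G(r\times k)+u^Kf_if_j.
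\]
After a reversal we have $i\ge h$. Fix this $i$. It suffices to prove that $\delta_j=f_hf_{i+j-h}-f_if_j\succeq0$ for all $j\ge0$. Since $e_2\preceq e_1$, we have $f_{l+1}\preceq[K]f_l$ for all $l$. Together with \eqref{eq:init}, this gives
\[
\delta_j=[K]^j\big([K]^{h-j}f_{i-(h-j)}-f_i\big)\succeq0\qquad(0\le j\le h).
\]
For $j\ge q$, \eqref{eq:CH} gives $\delta_j=u[k](\delta_{j-1}+\dots+\delta_{j-h})+u^k\delta_{j-q}$, and induction applies.

\textbf{Case 2: $m=3$, or $m=4$ and the two inner short entries are not adjacent.} By case 3 of Lemma \ref{lm:tr}, the first inner short entry can be moved to position $2$ if a long entry follows it. For $m=3$ this applies unless that entry is at position $r-1$. Either way we obtain $\bx^*$ or its reversal. For $m=4$, the move and then its mirror image give $(k,k,s\times K,k,k)=\bx^*$.

\textbf{Case 3: $m=4$ and the two inner short entries are adjacent.} Let $\bv_i=(k,i\times K,k)$ for $i\ge0$, so that $\bx=(\bv_i,\bv_j)$ for some $i,j\ge0$. Also put $\bv_{-1}=(k-1)$. Over $\mathbb Q(u)$ we have $T_kT_K^{-1}T_k=T_kA^{-1}=T_{k-1}$. Hence $T_{\bv_i}=T_kT_K^iT_k$ for all $i\ge-1$. We claim that
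\[
\Delta(i,j):=G(k,k,(i+j)\times K,k,k)-G(\bv_i,\bv_j)\succeq0\qquad(i,j\ge-1,\ i+j\ge0).
\]
Both vectors are admissible, have $i+j+4$ entries and have the same sum. If $i+j+4\le2q$, the claim is Lemma \ref{lm:few}.

Otherwise $i+j\ge2q-3$. As $\Delta$ is symmetric, we may assume that $i\ge q-1$. Then $i-q\ge-1$ and $i-q+j\ge q-3\ge0$. By \eqref{eq:lin} and \eqref{eq:CH},
\[
\Delta(i,j)=u[K]\sum_{l=1}^{h}\Delta(i-l,j)+u^K\Delta(i-q,j).
\]
Induction on $i+j$ proves the claim.
\end{proof}

\subsection{The extremal strings}
\begin{theorem}\label{thm:main}
Let $1\le r\le n$, and let $\bx^*$ be given by \eqref{eq:star}. Assume one of the following:
\begin{enumerate}
\item $q=2$;
\item $r\le2q$;
\item $q\ge3$ and $n\equiv c\pmod r$ for some $c\in\{-4,-3,-2,-1,0,1\}$.
\end{enumerate}
Then
\[
M_q(n,r,t)=|D_t(S(\bx^*))|\qquad\text{for all }0\le t\le n.
\]
For $q=2$, the string $S(\bx^*)$ is the only uniformly extremal string up to reversal and complementation.
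\end{theorem}
\begin{proof}
Lemma \ref{lm:cyc} reduces the problem to the strings $S(\bx)$. Corollary \ref{cor:red} handles $s=0$ and $m\le2$, and Lemmas \ref{lm:bin}, \ref{lm:few} and \ref{lm:res} handle the other cases. Every binary string is some $S(\bx)$ or its complement, so Lemma \ref{lm:bin} also gives uniqueness.
\end{proof}

\begin{remark}
Formula \eqref{eq:lin} evaluates these maxima in polynomial time. Table \ref{tab} gives the exact values for the three instances tabulated in \cite{LWF}.

For $q=2$ and $u=1$, the matrix $T_x$ has dominant eigenvalue $\rho_x=(x+\sqrt{x^2+4})/2$. So for fixed $k$ and $s\ge1$, the string $S(\bx^*)$ has $\Theta(\rho_k^{r-s}\rho_K^s)$ subsequences in total, whereas the string in \eqref{eq:old} has $\Theta(\rho_K^r)$.
\end{remark}

\begin{table}[htbp]
\centering
\caption{The earlier bound and the exact maximum}\label{tab}
\begin{tabular}{lccc}
\toprule
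$(n,r,q,t)$ & Bound \eqref{eq:old} & $M_q(n,r,t)$ & $\bx^*$\\
\midrule
$(13,3,3,10)$ & $21$ & $10$ & $(4,5,4)$\\
$(17,5,3,5)$ & $121$ & $109$ & $(3,4,4,3,3)$\\
$(26,5,4,8)$ & $470$ & $430$ & $(5,5,6,5,5)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Dependence on the number of deletions}\label{sec5}
In this section $q\ge3$, $c_q=100^{-q-5}$, and all vectors have entries in $\{k,K\}$. Let $\ell_j$ be the number of long runs in window $j$. Let $\nu_j$ be the number of long runs among its two neighbors, the runs $j$ and $j+q$. Put
\[
N_\mu(\bx)=|\{j:\ell_j=\mu\}|,\qquad F_\mu(\bx)=\sum_{j:\,\ell_j=\mu}\nu_j,\qquad \Phi(\bx)=\sum_t|D_t(S(\bx))|\,z^t.
\]
Lemma \ref{lm:pat} and inclusion--exclusion give
\begin{equation}\label{eq:IE}
\Phi(\bx)=Z(\bx)\prod_i(1+z+\dots+z^{x_i}),\qquad Z(\bx)=\sum_J(-1)^{|J|}w(J).
\end{equation}
Here $J$ ranges over the subsets of $\{1,\dots,r-q\}$ whose elements are at least $q$ apart. The weight $w(J)$ has one factor for each run constrained by $\bigcap_{j\in J}\mathcal R_j$. With $\xi=z^{x_i}$, the constraints $y_i=x_i$, $\ y_i>0$, $\ 0<y_i<x_i$ and $y_i<x_i$ contribute, respectively,
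\begin{equation}\label{eq:fac}
\frac{\xi(1-z)}{1-z\xi},\qquad\frac{z(1-\xi)}{1-z\xi},\qquad\frac{z-\xi}{1-z\xi},\qquad\frac{1-\xi}{1-z\xi}.
\end{equation}
Put $v=z^k$, so that $\xi=v$ for a short run and $\xi=zv$ for a long run. The sets with one element have total weight $PH(\bx)$, where
\begin{gather*}
H(\bx)=\sum_{j=1}^{r-q}\theta^{\ell_j}\gamma^{\nu_j},\qquad
P=\frac{zv^h(1-z)^h(1-v)^2}{(1-zv)^{h+2}},\\
\theta=\frac{z(1-zv)}{1-z^2v},\qquad\gamma=\frac{(1-zv)^2}{(1-v)(1-z^2v)}.
\end{gather*}

\subsection{Splicing operation}
\begin{definition}[Splicing Operation]
A \emph{splice} turns $\bx$ into $\bx'$ by moving one block of consecutive entries to another place. It is \emph{improving} if, for some $\mu\in\{0,1\}$, all windows of both vectors have $\ell_j\ge\mu$, and either
\begin{enumerate}
\item[(a)] $N_\mu(\bx')<N_\mu(\bx)$, or
\item[(b)] the two multisets $\{\ell_j\}$ agree and $F_\mu(\bx')<F_\mu(\bx)$.
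\end{enumerate}
\end{definition}

\begin{lemma}[Effect of an Improving Splice]\label{lm:spl}
For an improving splice, $\Phi(\bx')-\Phi(\bx)$ is nonzero and its lowest nonzero coefficient is positive. Moreover, $|D_t(S(\bx'))|\ge|D_t(S(\bx))|$ for all $t\le c_qr$.
\end{lemma}
\begin{proof}
Regard $z$ and $v$ as independent complex variables in $Z$, with $|z|,|v|\le1/100$.

We first bound $Z(\bx)/Z(\bx')$, using the standard ratio induction for polymer models (cf.\ \cite{Dob}). Split $J$ into maximal progressions of difference $q$. They constrain disjoint intervals of runs, each of some length $L\ge4$. In such an interval, the last run contributes a factor of modulus at most $1.02$, and every other run a factor of modulus at most $0.03$. So $Z$ is a sum, over families of disjoint intervals, of products of interval weights. Each weight depends only on the entries in its interval and has modulus at most $10^{-L}$.

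Let $\ba^-$ be a nonempty vector $\ba$ with one end entry removed. Classify the families by the interval, if any, that covers this entry. By induction on the number of entries, $Z$ does not vanish and
\[
\Big|\frac{Z(\ba)}{Z(\ba^-)}-1\Big|\le\sum_{L\ge4}10^{-L}2^{L-1}<\frac12.
\]
Classifying instead by the interval that crosses a cut gives
\[
\Big|\frac{Z(\ba,\bb)}{Z(\ba)Z(\bb)}-1\Big|\le\sum_{L\ge4}L\,10^{-L}2^{L}<\frac12.
\]
The vectors $\bx$ and $\bx'$ consist of the same four blocks, some possibly empty. Hence $|Z(\bx)/Z(\bx')|\le27$.

Next we find the leading term of the difference. Put $\delta=0$ in case (a) and $\delta=1$ in case (b). At $v=0$ we have $H=\sum_jz^{\ell_j}$. At $z=0$ we have $z^{-\mu}H=\sum_{\ell_j=\mu}(1-v)^{-\nu_j}$. So $H(\bx)-H(\bx')$ is divisible by $z^\mu v^\delta$. At the origin, the quotient equals $N_\mu(\bx)-N_\mu(\bx')$ in case (a) and $F_\mu(\bx)-F_\mu(\bx')$ in case (b). Every $w(J)$ with $|J|\ge2$ is divisible by $z^{1+2\mu}v^{2h}$, and $2h\ge h+2$. Therefore
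\[
1-\frac{Z(\bx)}{Z(\bx')}=z^{1+\mu}v^{h+\delta}Q(z,v),
\]
with $Q$ holomorphic and $Q(0,0)\ge1$. The maximum principle gives $|Q|\le28\cdot100^{q+2}$. Now restore $v=z^k$ and put $t_0=1+\mu+k(h+\delta)$. By Cauchy's estimate,
\begin{equation}\label{eq:Q}
\Phi(\bx')-\Phi(\bx)=z^{t_0}\,\Phi(\bx')\sum_{i\ge0}Q_iz^i,\qquad Q_0\ge1,\quad|Q_i|\le28\cdot100^{q+2+i}.
\end{equation}
This proves the first claim, and the second for $t<t_0$.

Let $t_0\le t\le c_qr$ and $d_i=|D_i(S(\bx'))|$. By \eqref{eq:lev}, $d_{2t}\ge(r/(4t))^{2t}$ and $d_t\le(6r/t)^t$. For $1\le i\le t$, Lemma \ref{lm:chase} then gives
\[
d_i/d_{i-1}\ge(d_{2t}/d_t)^{1/t}\ge r/(100t)\ge100^{q+4}.
\]
So the coefficient of $z^t$ in \eqref{eq:Q} is at least
\[
d_{t-t_0}\Big(1-28\cdot100^{q+2}\sum_{i\ge1}100^{-(q+3)i}\Big)>0.\qedhere
\]
\end{proof}

\subsection{Spaced strings}
For $1\le s\le(r-q)/h$, let $\bc\in\{k,K\}^r$ have its long entries at positions $1+h,\,1+2h,\dots,1+sh$.

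\begin{theorem}\label{thm:small}
Let $q\ge3$ and $0\le t\le c_qr$.
\begin{enumerate}
\item If $1\le s\le(r-q)/(q-1)$, then $M_q(n,r,t)=|D_t(S(\bc))|$.
\item If $q=3$ and $(r-2)/2\le s\le r-5$, then $M_3(n,r,t)$ is attained by one of the strings
\[
S\big(k,\ i\times(k,K),\ (2s-r+2)\times K,\ j\times(K,k),\ k\big),\qquad i,j\ge1,\quad i+j=r-s-2.
\]
\end{enumerate}
For $q=3$, these two cases and Theorem \ref{thm:main} cover all $n$ and $r$.
\end{theorem}
\begin{proof}
By Lemma \ref{lm:cyc} and Corollary \ref{cor:red}, it suffices to consider $\bx\in\{k,K\}^r$. Each improving splice raises the coefficient sequence of $\Phi$ lexicographically, so any sequence of them terminates. By Lemma \ref{lm:spl}, we need only find an improving splice for each vector that is not of the stated form.

1) Let $g_0,\dots,g_s$ count the short entries in the gaps before, between and after the long entries. Define the \emph{excess} of a gap as $g_i-h$ for the two outer gaps and as $g_i-(h-1)$ for the inner gaps. The excesses sum to $r-q-sh\ge0$, and $N_0$ is the sum of the positive ones. If some excess is negative, another is positive. Moving one short entry from the second gap to the first then lowers $N_0$.

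Suppose that no excess is negative. Then all $\ell_j\le1$ and $N_0=r-q-sh$, which fixes the multiset $\{\ell_j\}$. A gap with positive excess contributes $2$ to $F_0$ if it is inner and $1$ if it is outer, and the other gaps contribute nothing. So $F_0$ drops when we move the whole positive excess of an inner gap to an outer gap. It also drops when we merge two positive outer excesses. The only vectors left are $\bc$ and $\bc^R$.

2) Take $x_1=x_r=k$; these entries will not be moved. The windows are the adjacent pairs in $x_2,\dots,x_{r-1}$. Let $g_0,\dots,g_{m-2}$ count the long entries before, between and after the $m-2$ short entries of this part. Now define the excess as $g_i$ for the outer gaps and as $g_i-1$ for the inner gaps. The excesses sum to $s-m+3\ge1$, and $N_0$ counts the negative ones. Moving a long entry from a gap of positive excess to a gap of negative excess lowers $N_0$.

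If no excess is negative, then all $\ell_j\ge1$, and $N_1$ is $2(m-3)$ plus the number of nonempty outer gaps. Emptying such a gap into an inner gap lowers $N_1$. Once both outer gaps are empty, the multiset $\{\ell_j\}$ is fixed. Moreover $F_1=2(m-4)+2g$, where $g$ is the number of gaps with positive excess. Merging two positive excesses lowers $F_1$. We end with $g=1$, which gives the listed strings.
\end{proof}

\subsection{Nonexistence of uniformly extremal strings}
\begin{theorem}\label{thm:none}
Fix $q$, $r$ and $0\le s<r$ such that either
\begin{enumerate}
\item $q\ge3$ and $2\le s<(r-q)/(q-1)$, or
\item $q\ge4$ and $5\le r-s\le3+(r-3)/(q-1)$.
\end{enumerate}
Then for all sufficiently large $k$, no $q$-ary string of length $rk+s$ with $r$ runs is uniformly extremal.
\end{theorem}
\begin{proof}
Suppose that one exists. By Lemma \ref{lm:cyc} and Corollary \ref{cor:red}, some $S(\bx)$ with $\bx\in\{k,K\}^r$ is then uniformly extremal. In particular, $\bx$ maximizes $Z$ at $z=1$ among its rearrangements $\bx'$.

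At $z=1$, the factors \eqref{eq:fac} are $1$, $x_i$, $x_i-1$ and $x_i$, each divided by $x_i+1$. So as $k\to\infty$,
\[
w(J)=k^{-h|J|}(1+O(1/k)),\qquad P\sim k^{-h},\qquad\theta=1-\frac1{k+2},\qquad\gamma=1+\frac1{k(k+2)}.
\]
The sets with $|J|\ge2$ contribute $O(k^{-2h-1})$ to $Z(\bx')-Z(\bx)$. Since $h\ge2$,
\begin{equation}\label{eq:one}
\big(Z(\bx')-Z(\bx)\big)/P=H(\bx)-H(\bx')+O(k^{-3}).
\end{equation}
In each case we find $\bx'$ for which this is positive, a contradiction.

1) By Lemma \ref{lm:spl}, $\bx$ has no improving splice. The proof of Theorem \ref{thm:small} shows that $\bx=\bc$ up to reversal. Form $\bx'$ by moving the last long entry of $\bc$ to position $r-h$. The multiset $\{\ell_j\}$ is unchanged, while $\sum_j\nu_j$ falls from $2s-1$ to $2s-2$. Hence $H(\bx)-H(\bx')=k^{-2}+O(k^{-3})$.

2) Consider the vector with short entries at $1$, at $r$, and at $2+ih$ for $0\le i\le m-3$. Each of its windows has at most one short run, so all patterns in its sets $\mathcal R_j$ have size at least $hK$. A vector with two short runs in window $j$ has a pattern in $\mathcal R_j$ of smaller size. The total number of patterns of each size does not depend on the arrangement. By Lemma \ref{lm:pat}, every window of $\bx$ therefore has at most one short run.

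It follows that the first $q$ positions contain at most two short runs, and so do the last $q$. As $m\ge5$, there is a short run at a position $p$ with $q<p\le r-q$. It lies in $h\ge3$ windows. One of the runs $2$ and $3$ is long, and it lies in at most two windows. Exchanging these two entries increases $\sum_j\ell_j$. Since $H=r-q-k^{-1}\sum_j\ell_j+O(k^{-2})$, the expression \eqref{eq:one} is positive for large $k$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $q\ge4$. For every $r>2q$, there is an $n$ with no uniformly extremal string. For every integer $c\notin\{-4,\dots,1\}$ and all sufficiently large $r$, there is such an $n$ with $n\equiv c\pmod r$.
\end{corollary}
\begin{proof}
For the first claim, take $s=r-5$ in Theorem \ref{thm:none}. For the second, take $s=c$ if $c\ge2$ and $s=r+c$ if $c\le-5$.
\end{proof}

\begin{example}
Let $(q,n,r)=(3,18,8)$, so that $\bc=(2,2,3,2,3,2,2,2)$. For $\bx'=(2,2,3,2,2,3,2,2)$, Lemma \ref{lm:id} gives
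\[
G(\bx')-G(\bc)=u^5+4u^6+5u^7+2u^8-2u^9-2u^{10}-u^{11}.
\]
Thus $\bc$ is better for $7\le t\le9$, and $\bx'$ is better for $10\le t\le13$. As in the proof above, a uniformly extremal string would have the ball sizes of $S(\bc)$, so none exists.
\end{example}

\section{Our upper bound for arbitrary parameters}\label{sec6}
We now approximate $M_q(n,r,t)$ for all $n,r,t$. We use the standard technique of rounding the states of a dynamic program (see \cite{Woe}). The difficulty is that a state has order $n$ coefficients. By log-concavity, a constant number of moments can stand in for them.

\subsection{Comparison by moments}
\begin{lemma}\label{lm:mom}
For every $\varepsilon>0$ there is an integer $D\ge2$ with the following property. Let $p,p'$ be log-concave probability distributions on $\mathbb Z$, each supported on a finite interval. If
\[
\Big|\sum_jj\,p(j)\Big|\le\frac1D\qquad\text{and}\qquad\Big|\sum_jj^i\big(p(j)-p'(j)\big)\Big|\le\frac1D\quad(1\le i\le D),
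\]
then $p(0)\le(1+\varepsilon)p'(0)$.
\end{lemma}
\begin{proof}
Otherwise take a counterexample $p,p'$ for each $D$ and let $D\to\infty$. The number $\sigma^2=1+\sum_jj^2p(j)$ bounds both second moments. Along a subsequence, either $\sigma\to\infty$ or $\sigma$ is bounded. In the latter case, replace $\sigma$ by a constant upper bound.

By Chebyshev's inequality, $p(i)\ge3/(20\sigma)$ for some $|i|\le2\sigma$, and $p(j)\le1/(900\sigma)$ for some $j\in[10\sigma,20\sigma]$. Log-concavity then gives
\[
p(l)\le\sigma^{-1}\exp\big(-(l-20\sigma)/(22\sigma)\big)\qquad(l\ge20\sigma).
\]
The same holds for the left tail and for $p'$. So along a further subsequence, the two laws rescaled by $1/\sigma$ converge weakly and in all moments. The limits have equal moments and exponential tails. They are therefore the same law $\Lambda$, whose mean is $0$.

Suppose that $\sigma$ is constant. Then $p(0)$ and $p'(0)$ both tend to $\Lambda(\{0\})$. The law $\Lambda$ is either concentrated at $0$ or has atoms on both sides of $0$. Since $p(0)\ge\min\{p(i),p(j)\}$ for $i<0<j$, the common limit is positive. This contradicts $p(0)>(1+\varepsilon)p'(0)$.

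Suppose that $\sigma\to\infty$. Then $\Lambda$ has variance $1$, so it gives positive mass to $(a,b)$ and to $(-b,-a)$ for some $0<a<b$. Hence the concave function $\phi(j)=\log(\sigma p(j))$ is bounded below on $|j|\le a\sigma$, uniformly for large $D$. As $p$ has mass $1$, the function $\phi$ is uniformly bounded above at some point of each of the intervals $\pm[a\sigma/3,2a\sigma/3]$. Comparing slopes gives
\[
|\phi(j)-\phi(0)|\le C|j|/\sigma\qquad(|j|\le a\sigma/3),
\]
with $C$ independent of $D$. The same holds for $p'$. Choose $0<\eta<a/3$ with $\Lambda(\{\pm\eta\})=0$ and $\exp(2C\eta)<1+\varepsilon$. The masses of $\{|j|\le\eta\sigma\}$ under $p$ and $p'$ have the same positive limit. So $\limsup p(0)/p'(0)\le\exp(2C\eta)$, again a contradiction.
\end{proof}

\subsection{Computing the bound}
\begin{theorem}\label{thm:ptas}
Fix $q\ge2$ and $\varepsilon>0$. Given $1\le r\le n$ and $0\le t\le n$, one can compute, in time polynomial in $n$, an $r$-run string $U\in\Sigma_q^n$ and the number $|D_t(U)|$ such that
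\[
|D_t(U)|\le M_q(n,r,t)\le(1+\varepsilon)|D_t(U)|.
\]
\end{theorem}
\begin{proof}
We may assume that $0<t<n$, and that $n$ is large, since bounded $n$ can be handled by exhaustive search. Let $D$ be given by Lemma \ref{lm:mom} for $\varepsilon/2$. Let $\bx\in\{k,K\}^r$ attain the maximum.

For $w>0$, choose one of the distinct subsequences $W$ of $S(\bx)$ with probability proportional to $w^{|W|}$. Let $p_{\bx,w}$ be the law of $|W|-(n-t)$. It is log-concave by Lemma \ref{lm:chase}, and
\begin{equation}\label{eq:tilt}
|D_t(S(\bx))|=p_{\bx,w}(0)\,w^{t-n}\,G(\bx)|_{u=w}.
\end{equation}
At $w=1/(4q)$, the mean of $|W|$ is at most $\sum_jj4^{-j}<1$. At $w=4n$, the same bound holds for the mean of $n-|W|$. Between these values, the derivative of the mean is $\operatorname{Var}(|W|)/w\le4qn^2$. So the grid of spacing $1/(4qn^2D)$ on $[1/(4q),4n]$ contains a point $w$ at which $p_{\bx,w}$ has mean at most $1/D$ in absolute value. We run the following procedure at every grid point.

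The \emph{signature} of a nonempty vector $\ba$ with entries in $\{k,K\}$ is the list of numbers
\[
\Big(u\frac{d}{du}\Big)^iF\,\Big|_{u=w},\qquad0\le i\le D,\quad F\in\{G(\ba),e_1(\ba),\dots,e_q(\ba)\}.
\]
For vectors with at most $r$ entries, these numbers are positive and their logarithms are $O(n\log n)$ in absolute value. We have $e(\ba,y)=T_ye(\ba)$ and $G(\ba,y)=G(\ba)+u[y]e_1(\ba)$. By the Leibniz rule, appending $y$ acts on signatures by a linear map with nonnegative coefficients that does not depend on $\ba$.

Put $\delta=n^{-D-2}$ and start from the empty vector. In each of $r$ stages, extend every stored vector by $k$ and by $K$. Among vectors with the same sum and the same values of $\lfloor\log_{1+\delta}(\cdot)\rfloor$ on their signatures, keep only one. Signatures have constant length, so each stage stores polynomially many vectors. All arithmetic is on rationals of polynomial size.

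By induction on $j$, some vector stored at stage $j$ has the same sum as $(x_1,\dots,x_j)$, and the two signatures agree entrywise within a factor $(1+\delta)^j$. Let $\bx'$ be such a vector for $j=r$. The first $D$ moments of $p_{\bx,w}$ and $p_{\bx',w}$ then differ by $O(n^{D+1}\delta)=O(1/n)$. At the grid point found above, Lemma \ref{lm:mom} and \eqref{eq:tilt} give
\[
M_q(n,r,t)\le(1+\varepsilon/2)(1+\delta)^r|D_t(S(\bx'))|\le(1+\varepsilon)|D_t(S(\bx'))|.
\]
Finally, use \eqref{eq:lin} to evaluate every vector of sum $n$ stored at stage $r$, over all grid points, and return the best string.
\end{proof}

\section{Conclusion}\label{sec7}
We have determined the largest binary deletion ball for every length, number of runs and radius. Over larger alphabets, the same construction is optimal for all radii when $r\le2q$ or $n\equiv-4,\dots,1\pmod r$. Outside these cases the optimal arrangement of long runs can change with the radius. For $q\ge3$, the exact value of $M_q(n,r,t)$ beyond the ranges of Theorems \ref{thm:main} and \ref{thm:small} remains open in general. In particular, we do not know whether the approximation in Theorem \ref{thm:ptas} can be replaced by an exact polynomial-time algorithm.

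\end{document}
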